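# Global Finite-Sample Recovery of Directed Laplacian Representations from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a global finite-sample guarantee for DALLO, an augmented Lagrangian method for learning the Chung eigenvectors of a non-reversible Markov chain. The existing guarantee is local. It concerns a continuous-time flow with exact expectations and stationary-weighted gradients, and it assumes simple eigenvalues and a barrier coefficient $b>2$. We analyze the sampled iteration with ordinary gradients, constant step sizes and a small random perturbation. From every initialization, $T$ transitions of one trajectory yield the ordered eigenvectors and eigenvalues with error $\tilde O(T^{-1/2})$, with high probability. Eigenvalues may be repeated. The result holds for $b>\lambda_k-\lambda_1$ and fails for $b<\lambda_k-\lambda_1$. If the features are frozen one after another, the sample complexity is polynomial in all problem parameters. A variant that uses only forward transitions extends the guarantee to linear features on general state spaces.

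## 1 Introduction

Laplacian representations in reinforcement learning (RL) are trained on sampled transitions (Wu et al., 2019). The augmented Lagrangian Laplacian objective, ALLO (Gomez et al., 2024), is designed to return individual eigenvectors in order, together with their eigenvalues. Anonymous (2026) introduced DALLO, which changes ALLO's sampler so that discounting preserves the Laplacian eigenvectors of Chung (2005) on non-reversible chains. Theorem 1 of that paper states that, for $b>2$ and simple leading eigenvalues, the ordered eigensystems are the only locally asymptotically stable equilibria of a primal–dual flow.

That theorem leaves open whether training reaches these equilibria, and how much data it needs. Its flow also uses gradients in the stationary-weighted inner product. To follow that flow with a table of values, one must divide each sampled update by the stationary probability of the visited state, which DALLO was designed to avoid. Without this division the iteration solves a generalized eigenproblem whose two matrices need not commute.

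We prove global recovery for this unweighted, sampled iteration.

| | Anonymous (2026), Theorem 1 | Theorem 1 and Corollary 1 here |
|---|---|---|
| Initialization | near the solution | arbitrary |
| Data | exact expectations | one trajectory, from any state |
| Dynamics | weighted continuous-time flow | unweighted perturbed steps |
| Leading eigenvalues | simple | any multiplicities |
| Barrier coefficient | $b>2$ | $b>\lambda_k-\lambda_1$, with a converse |
| Finite-sample error | none | $\tilde O(T^{-1/2})$ |

The proof rests on a geometric fact. Suppose the earlier features are correct and $b>\lambda_k-\lambda_1$. Then, for *every* value of the multipliers, each second-order stationary point of the objective for the next feature is a global minimizer. A counting argument turns this fact into a bound on the time needed to approach the solution set. The same calculation lowers the threshold in the original continuous-time theorem (Proposition 3).

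## 2 Related Work

**Guarantees for Laplacian representation learning.** The stability theorem of Anonymous (2026) is derived from the local analysis of Gomez et al. (2024). Ahmed et al. (2025) study an objective without multipliers and prove ergodic convergence under policy drift. Giorgi et al. (2026) bound the value-approximation error of learned features, assuming an oracle that nearly minimizes the graph drawing objective. We know of no published finite-sample recovery theorem for ALLO or DALLO.

**Streaming eigensolvers.** Oja's algorithm has global rates for independent data (Allen-Zhu & Li, 2017) and, for the leading vector, for reversible Markov data (Kumar & Sarkar, 2023). Bhatia et al. (2018) give a rate for the leading generalized eigenvector. Gemp et al. (2023) treat several generalized eigenvectors, with an asymptotic guarantee under positive eigengaps. Gao et al. (2021) prove global convergence of a deterministic triangular method. These algorithms do not learn multipliers by ascent, and their analyses do not cover DALLO. Where they give rates, the constants are much better than ours.

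**Techniques.** Hong et al. (2018) show that primal–dual methods avoid saddle points under linear constraints, whereas our normalization constraint is quadratic. Our escape lemma adapts the two-trajectory coupling of Jin et al. (2017) to moving multipliers and dependent data. Our certificate of global optimality is of the kind used for trust-region problems (Moré & Sorensen, 1983). We also use standard ideas from stochastic approximation: two timescales (Borkar, 1997), pathwise noise conditions (Kushner & Clark, 1978) and the Poisson equation (Benveniste et al., 1990). The forward sampler is an instance of the envelope of Moreau (1965).

## 3 Background

**Setting.** A fixed policy induces a Markov kernel $P$ on $\mathcal S$ with stationary distribution $d$. We assume
$$\sup_s\|P^t(s,\cdot)-d\|_{\rm TV}\le 2^{-\lfloor t/t_{\rm mix}\rfloor}$$
for some finite $t_{\rm mix}$, as is true of every finite ergodic chain. We write $\|\cdot\|_d$ for the $L^2(d)$ norm and $|\cdot|$ for the Euclidean norm. The Dirichlet energy is $\mathcal E(f)=\frac12\mathbb E(f(s)-f(s'))^2$, where $s\sim d$ and $s'\sim P(s,\cdot)$.

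**The discounted Chung target.** For finite $\mathcal S$ and $\gamma\in[0,1)$, let $D=\operatorname{diag}(d)$ and
$$P_{\rm alt}=\tfrac12(P+D^{-1}P^\top D),\qquad \widetilde L=I-(1-\gamma)P_{\rm alt}(I-\gamma P_{\rm alt})^{-1}.$$
If $D^{1/2}f$ is a Chung eigenvector with eigenvalue $\ell\in[0,2]$, then $\widetilde Lf=h^\gamma(\ell)f$, where
$$h^\gamma(\ell)=\frac{\ell}{1-\gamma+\gamma\ell}\le\frac2{1+\gamma}.$$

**Ordered eigensystems.** Let $A,B\in\mathbb R^{N\times N}$ be positive semidefinite with $A+B\succ0$, and let $n=\operatorname{rank}B$. The equation $Au=\lambda Bu$ has $n$ finite eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$. For $k\le n$, an *ordered eigensystem* is a tuple $u=(u_1,\dots,u_k)$ with
$$Au_j=\lambda_jBu_j,\qquad u_j^\top Bu_i=\delta_{ji}.$$
Let $\Delta$ be the smallest *nonzero* value of $|\lambda_j-\lambda_l|$ over $j\le k$ and $l\le n$, or $1$ if there is none. We allow $\lambda_k=\lambda_{k+1}$.

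**The DALLO directions.** For $1\le i\le j\le k$, the constraints and the stop-gradient directions of Gomez et al. (2024) are
$$c_{ji}=x_j^\top Bx_i-\delta_{ji},\qquad G_j=2Ax_j+\sum_{i\le j}(\beta_{ji}+2bc_{ji})Bx_i. \tag{1}$$
Tabular DALLO with ordinary gradients is the case $(A,B)=(D\widetilde L,D)$. The weighted flow of Anonymous (2026) is, after a change of coordinates, the case $(A,B)=(D^{1/2}\widetilde LD^{-1/2},I)$. We call $(x_j,\beta_{j1},\dots,\beta_{jj})$ *row $j$*. No row depends on a later row.

## 4 The Sampled DALLO Iteration

### 4.1 The iteration

A *stream* is a sequence of symmetric matrices $(A_t,B_t,B_t')$, $0\le t<T$. With $\hat c_{ji,t}=x_{j,t}^\top B_t'x_{i,t}-\delta_{ji}$, the updates are
$$
\begin{aligned}
x_{j,t+1}&=x_{j,t}-\alpha\Big(2A_tx_{j,t}+\sum_{i\le j}(\beta_{ji,t}+2b\hat c_{ji,t})B_tx_{i,t}\Big)+\sigma\xi_{j,t},\\
\beta_{ji,t+1}&=\operatorname{clip}_{[-M,M]}\big(\beta_{ji,t}+\eta\,\hat c_{ji,t}\big).
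\end{aligned}\tag{2}
$$
The $\xi_{j,t}$ are uniform on the unit ball and independent of one another and of the stream. Dual clipping is part of the original implementation. The perturbation is our addition. Without it, $x=0$ is invariant and no guarantee can cover every initialization. Its size $\sigma$ enters our bounds only through $\log(1/\sigma)$.

In the *simultaneous* schedule every row is updated at every step. In the *staged* schedule row $j$ is frozen from time $jT/(2k)$ onward.

### 4.2 What the samplers estimate

Call a stream *$\varepsilon$-accurate* if every entry of
$$A_t-A,\qquad B_t-B,\qquad B_t'-B,\qquad B_t'\otimes B_t-B\otimes B$$
sums to at most $\varepsilon T$ in absolute value over every time interval. This is a deterministic condition. We verify it for two samplers built from one trajectory $s_0,s_1,\dots$ with arbitrary $s_0$. At step $t$, the buffer contains $(s_l,s_{l+1})$ for $l\le t$. A *buffer state* is a fresh uniform draw from $s_0,\dots,s_t$.

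**Replay sampler.** This is the finite-state sampler of Anonymous (2026), applied to the growing buffer. Start at a buffer state $s$ and take $l\ge1$ steps with probability $(1-\gamma)\gamma^{l-1}$. At each step a fair coin chooses between following a random outgoing record and reversing a random incoming record. The walk stays put if no such record exists. If it ends at $s'$, set $A_t=\frac12(\mathbf e_s-\mathbf e_{s'})(\mathbf e_s-\mathbf e_{s'})^\top$. Form $B_t$ and $B_t'$ as $\mathbf e_{\bar s}\mathbf e_{\bar s}^\top$ from two further buffer states $\bar s$. The target is $(A,B)=(D\widetilde L,D)$.

**Forward sampler.** Let $\mathcal S$ be any measurable space and let $\gamma\in(0,1)$. Take features $\phi:\mathcal S\to\mathbb R^n$ with $|\phi|\le1$ and $\Sigma=\mathbb E_d\,\phi\phi^\top\succ0$. A vector $x\in\mathbb R^{2n}$ holds the coefficients of two functions $f,g$ in their span. Define
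$$x^\top A_tx=\frac{(g(s_t)-g(s_{t+1}))^2}{2(1-\gamma)}+\frac{(f(s_t)-g(s_t))^2}{\gamma},\qquad x^\top B_tx=f(s_t)^2,$$
and define $B_t'$ like $B_t$ but at a buffer state. The target is
$$x^\top Ax=\frac{\mathcal E(g)}{1-\gamma}+\frac{\|f-g\|_d^2}{\gamma},\qquad x^\top Bx=\|f\|_d^2. \tag{3}$$
The auxiliary function $g$ replaces the reverse kernel.

**Proposition 1.** *Let $\ell_1\le\dots\le\ell_n$ be the Ritz values of $\mathcal E$ on the span of the features in $L^2(d)$. The pair (3) has eigenvalues $\lambda_i=h^\gamma(\ell_i)$. The $f$-components of any ordered eigensystem are orthonormal Ritz functions for $\ell_1,\dots,\ell_k$.*

With one-hot features, the Ritz functions are the eigenfunctions of $\widetilde L$.

**Proposition 2.** *Let $R\ge2$ bound $N$, $t_{\rm mix}$, $(1-\gamma)^{-1}$ and $\log(T/\delta)$. Let it also bound $1/\min_s d(s)$ for the replay sampler, or $1/\gamma$ for the forward sampler. With probability at least $1-\delta$, the stream is $R^{O(1)}T^{-1/2}$-accurate. The exponent is an absolute constant.*

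Both propositions are proved in Appendix A.

### 4.3 Recovery guarantees

Let $T$ be a multiple of $6k$, and let $\delta\in(0,1)$, $0<\sigma\le T^{-2}$, $M\ge2\lambda_k+1$ and $0<b\ne\lambda_k-\lambda_1$. The initial vectors $x_{j,0}$ and multipliers $\beta_{ji,0}\in[-M,M]$ are arbitrary. Let $R\ge2$ bound the operator norms of $A,B,A_t,B_t,B_t',(A+B)^{-1}$ and the numbers
$$N,\quad\lambda_n,\quad M,\quad b,\quad\frac1b,\quad\frac1\Delta,\quad\frac1{|b-\lambda_k+\lambda_1|},\quad|x_{j,0}|,\quad\log\frac{T}{\sigma\delta}.$$
The error relative to an ordered eigensystem $u$ is
$$\operatorname{err}_t(u)=\max_{i\le j\le k}\max\big\{|x_{j,t}-u_j|,\ |\beta_{ji,t}+2\lambda_j\delta_{ji}|\big\}.$$

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $L\ge R^{c_0}$, $\alpha=L^2/T$ and $\eta=L/T$. Run (2) on an $\varepsilon$-accurate stream with $\varepsilon\ge1/T$. Each statement below holds with probability at least $1-\delta$ over the perturbations.*

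*(a) Suppose $b>\lambda_k-\lambda_1$ and $L^{8k}\varepsilon\le1$. Under the simultaneous schedule, some ordered eigensystem $u$ satisfies*
$$\max_{T/2\le t\le T}\operatorname{err}_t(u)\le L^{8k}\varepsilon.$$

*(b) Suppose $b>\lambda_k-\lambda_1$ and $L^{20}\varepsilon\le1$. Under the staged schedule, some ordered eigensystem $u$ satisfies*
$$\max_{T/2\le t\le T}\operatorname{err}_t(u)\le L^{6}\varepsilon.$$

*(c) Suppose $b<\lambda_k-\lambda_1$ and $L^8\varepsilon\le1$. Under the simultaneous schedule, every ordered eigensystem $u$ satisfies*
$$\max_{T/2\le t\le T}\operatorname{err}_t(u)>L^{-8}.$$

The proof occupies Appendices B–D. After enlarging $c_0$, Proposition 2 lets us take $\varepsilon=L/\sqrt T$.

**Corollary 1.** *Use either sampler with $b>\lambda_k-\lambda_1$, and let $R$ also satisfy the hypotheses of Proposition 2. With probability at least $1-2\delta$, the error is at most*

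- *$L^{8k+1}/\sqrt T$ under the simultaneous schedule, if $T\ge L^{16k+2}$;*
- *$L^7/\sqrt T$ under the staged schedule, if $T\ge L^{42}$.*

We have $\|(A+B)^{-1}\|\le1/\min_sd(s)$ for the replay sampler and $\|(A+B)^{-1}\|\le3\|\Sigma^{-1}\|$ for the forward sampler. Tabular staged DALLO therefore has sample complexity polynomial in $|\mathcal S|$, $t_{\rm mix}$, $1/\min_sd(s)$, $1/\Delta$ and the other quantities in $R$.

The rate in $T$ requires no knowledge of the chain. For $\gamma>0$, take $b=2$, $M=5$, $\sigma=\delta=T^{-2}$ and $L=(5\log T)^{c_0}$. On every fixed problem these choices are admissible for large $T$, and both schedules have error $\tilde O(T^{-1/2})$. With the same step sizes and $b<\lambda_k-\lambda_1$, part (c) shows that the simultaneous schedule has no polynomial rate.

The analysis also sharpens the original theorem in its own setting.

**Proposition 3.** *Suppose $k<n$, $\lambda_1<\dots<\lambda_{k+1}$ and $b>\lambda_k-\lambda_1$. For any $\eta>0$, consider the flow $\dot x_j=-G_j$, $\dot\beta_{ji}=\eta c_{ji}$. The ordered eigensystems, with $\beta_{ji}=-2\lambda_j\delta_{ji}$, are locally exponentially stable. Every other equilibrium is linearly unstable.*

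The proof is in Appendix E. Taking $B=I$ and $b>2\ge\lambda_k$ gives Theorem 1 of Anonymous (2026).

### 4.4 Limits of the guarantee

The exponent $1/2$ cannot be improved. Consider a directed $n$-cycle that advances with probability $p\in[1/4,3/4]$ and otherwise stays put. Its second Chung eigenvalue is $p(1-\cos(2\pi/n))$. Estimating it from $T$ transitions is the same as estimating the bias of a coin from $T$ tosses, which has minimax error of order $T^{-1/2}$.

The powers of $R$ are large and have not been optimized, so the theorem does not give practical step sizes. Under the simultaneous schedule our bound is exponential in $k$. We do not treat the boundary case $b=\lambda_k-\lambda_1$, neural parameterizations or adaptive optimizers.

## 5 Conclusion

Sampled DALLO, with separated step sizes and a small perturbation, recovers the ordered Chung eigensystem from one trajectory and any initialization. Its rate in $T$ is optimal up to logarithms, and its barrier threshold is $\lambda_k-\lambda_1$. It remains open whether the simultaneous schedule has polynomial dependence on $k$, and when sampling noise alone can replace the perturbation.

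## A Proofs of the Sampling Results

In all appendices, $K$ denotes a power of $R$ whose exponent is an absolute constant and may change between occurrences. Subscripted versions keep a fixed value. No exponent depends on $c_0$, $j$ or $k$.

### A.1 Proof of Proposition 1

In an orthonormal basis of Ritz functions, the forms (3) split into two-dimensional blocks
$$\frac{\ell_ig_i^2}{1-\gamma}+\frac{(f_i-g_i)^2}{\gamma}\qquad\text{and}\qquad f_i^2 .$$
The $g_i$-component of the eigenvalue equation gives $g_i=(1-\gamma)f_i/(1-\gamma+\gamma\ell_i)$. The $f_i$-component then reads $h^\gamma(\ell_i)f_i=\lambda f_i$. Both claims follow because $h^\gamma$ is strictly increasing. ∎

### A.2 Proof of Proposition 2

Let $|\psi(s,s')|\le K$, with stationary mean zero. Put $\bar\psi(s)=\int\psi(s,s')P(s,ds')$ and $\hat\psi=\sum_{l\ge0}P^l\bar\psi$. The mixing assumption gives $|\hat\psi|\le K$, and
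$$\sum_{l<t}\psi(s_l,s_{l+1})=\hat\psi(s_0)-\hat\psi(s_t)+\sum_{l<t}\big[\psi(s_l,s_{l+1})-\bar\psi(s_l)+\hat\psi(s_{l+1})-P\hat\psi(s_l)\big].$$
The brackets are bounded martingale differences. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$,
$$\Big|\sum_{l<t}\psi(s_l,s_{l+1})\Big|\le K\sqrt t\qquad(1\le t\le T) \tag{4}$$
for every $\psi$ in a given family of at most $K$ functions.

Given the trajectory, the draws at different steps are independent. By Hoeffding's inequality, with probability at least $1-\delta/2$, replacing the four sequences by their conditional means changes every entry of every partial sum by at most $K\sqrt T$. It remains to treat these conditional means.

*Replay sampler.* The conditional means are functions of the empirical pair distribution $\hat\mu_t$ of the buffer. At $\mu(s,s')=d(s)P(s,s')$, the walk is stationary with kernel $P_{\rm alt}$, so the means are $A$, $B$, $B$ and $B\otimes B$.

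In general they differ from these values by at most $K\|\hat\mu_t-\mu\|_1$. If $\|\hat\mu_t-\mu\|_1\le\frac12\min_sd(s)$, this holds because row and column normalization are $K$-Lipschitz there, and $Q\mapsto(I-\gamma Q)^{-1}$ is $K$-Lipschitz on stochastic matrices. Otherwise it holds by boundedness. By (4), $\|\hat\mu_t-\mu\|_1\le K/\sqrt{t+1}$, which sums to at most $K\sqrt T$.

*Forward sampler.* Bound (4) applies directly to $A_t-A$ and $B_t-B$. It also shows that the conditional mean $\bar B_t$ of $B_t'$ is within $K/\sqrt{t+1}$ of $B$. Finally,
$$\bar B_t\otimes B_t-B\otimes B=(\bar B_t-B)\otimes B_t+B\otimes(B_t-B),$$
and both terms have partial sums at most $K\sqrt T$. ∎

## B Reduction to One Row

The proof of Theorem 1 has finitely many occurrences of $K$. We choose $c_0$ last, so that each of them is at most $L^{1/100}$. In every part of the theorem $1/T\le\varepsilon\le L^{-8}$. Hence
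$$T\ge L^8,\qquad \sigma\le\eta\le\alpha\le L^{-6},\qquad T\alpha^2\le L^4\varepsilon,\qquad T\sigma\le\varepsilon.$$
The stream is fixed, so the perturbations are the only source of randomness.

### B.1 Averaging and boundedness

Consider polynomial maps $e_t$ of absolutely bounded degree, with at most $K$ variables and components and with coefficients bounded by $K$. Call the sequence *$\rho$-balanced* on an interval if each coefficient sums to at most $K\rho T$ in absolute value over every subinterval. This property is preserved by differentiation and by multiplication with a fixed polynomial of the same kind.

**Lemma 1.** *Let $e_t$ be $\rho$-balanced, and let $|w_t|\le K$ and $|w_{t+1}-w_t|\le K\alpha$. Then $|\alpha\sum_te_t(w_t)|\le KL^4\rho$ over every subinterval.*

*Proof.* Each monomial in $w_t$ is bounded by $K$ and has total variation at most $K\alpha T$. Summation by parts bounds its contribution by $\alpha\cdot K\rho T(1+\alpha T)\le KL^4\rho$. ∎

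**Lemma 2.** *For any freezing times and all values of the perturbations, $|x_{j,t}|\le K$ for all $j$ and $t$. Each step changes the iterates by at most $K\alpha$.*

*Proof.* By (1),
$$x_j^\top G_j=2x_j^\top(A+B)x_j+\sum_{i<j}(\beta_{ji}+2bc_{ji})c_{ji}+(\beta_{jj}-2+2bc_{jj})(c_{jj}+1).$$
Each term after the first is a quadratic in one $c_{ji}$ with leading coefficient $2b$. Thus $x_j^\top G_j\ge2|x_j|^2/R-K$, whatever the other rows are. Choose $R_0\in[R,K]$ such that $x_j^\top G_j\ge0$ whenever $|x_j|\ge R_0$.

Suppose $t$ is the first time at which some $|x_{j,t}|^2>R_0^2+1$. All steps up to time $t$ have size at most $K\alpha$. Let $s<t$ be the last time with $|x_{j,s}|\le R_0$. The sampled direction minus $G_j$ is an $\varepsilon$-balanced polynomial in all the rows. Summing the increments of $|x_j|^2$ from $s$ to $t$ and using Lemma 1 gives
$$|x_{j,t}|^2\le R_0^2+K\alpha+KL^4\varepsilon+KT(\alpha^2+\sigma)<R_0^2+1,$$
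a contradiction. ∎

### B.2 The objective of row $j$

Fix $j$ and condition on the perturbations of all earlier rows. This determines those rows and leaves the law of $\xi_t:=\xi_{j,t}$ unchanged. Through Appendix D.3, row $j$ is never frozen and we assume:

**(H)** There are $t_0\le T/2$, $\rho\in[\varepsilon,L^{-8}]$ and an ordered eigensystem $(u_1,\dots,u_{j-1})$ such that $|x_{i,t}-u_i|\le\rho$ for all $i<j$ and $t_0\le t\le T$.

Write $x=x_j$, $y=(\beta_{j1},\dots,\beta_{j,j-1},\beta_{jj}/\sqrt2)$ and $w=(x,y)$. Define
$$c(x)=x^\top Bx-1,\qquad C(x)=\big(u_1^\top Bx,\dots,u_{j-1}^\top Bx,\ c(x)/\sqrt2\big),$$
$$F(x,y)=x^\top Ax+y\cdot C(x)+b|C(x)|^2.$$
Let $Y$ be the clipping box in these coordinates. For $t\ge t_0$, iteration (2) becomes
$$x_{t+1}=x_t-\alpha\big(\nabla_xF(w_t)+e_t(w_t)\big)+\sigma\xi_t,\qquad y_{t+1}=\Pi_Y\big[y_t+\eta\big(C(x_t)+e_t'(x_t)\big)\big], \tag{5}$$
where $e_t$ and $e_t'$ are deterministic and $\rho$-balanced. Indeed, replacing each $x_{i,t}$ by $u_i$ changes each coefficient by at most $K\rho$. After that replacement, the error coefficients are fixed linear functions of the four sequences in the definition of accuracy.

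Extend $v_i=u_i$, $i<j$, to a basis $v_1,\dots,v_N$ that diagonalizes both forms. Normalize it so that, for $x=\sum_ia_iv_i$,
$$x^\top Bx=\sum_{i\le n}a_i^2,\qquad x^\top Ax=\sum_{i\le n}\lambda_ia_i^2+\sum_{i>n}a_i^2 .$$
In this basis $A+B$ has diagonal entries in $[1,1+R]$. Hence the change of basis and its inverse have norm at most $K$. Set
$$y^*=(0,\dots,0,-\sqrt2\lambda_j),\qquad z=y-y^*,\qquad S=\operatorname{diag}(b+\lambda_i-\lambda_j)_{i\le j},$$
$$q(x)=\sum_{j\le i\le n}(\lambda_i-\lambda_j)a_i^2+\sum_{i>n}a_i^2,\qquad m=z_j/\sqrt2+b\,c(x).$$
Since $C_i=a_i$ for $i<j$, substitution gives
$$F=\lambda_j+q+C^\top SC+z\cdot C,\qquad \partial_{a_j}F=2ma_j,\qquad \partial_{a_j}^2F=2m+4ba_j^2. \tag{6}$$
The target set is $\mathcal W^*=\{(x,y^*):q(x)=0,\ C(x)=0\}$. Its $x$-components are exactly the vectors that extend $(u_1,\dots,u_{j-1})$ to an ordered eigensystem.

## C The Geometry of One Row

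Assume $b>\lambda_k-\lambda_1$, so that $R^{-1}I\preceq S\preceq bI$. Define
$$r=C+\tfrac12S^{-1}z,\qquad V=q+r^\top Sr+\tfrac12|z|^2,\qquad \Gamma(w)=\big(-\alpha\nabla_xF(w),\ \eta C(x)\big).$$
Completing the square in (6) shows that $V-F$ depends only on $y$. Thus $\nabla_xV=\nabla_xF$, and direct differentiation gives $\nabla_yV=r+z$.

The first lemma is the global step. It does not assume that the multipliers are near their targets.

**Lemma 3.** *Let $|x|\le K$, $y\in Y$ and $0<\theta\le1$. If*
$$|\nabla_xF(w)|\le\theta^2,\qquad \nabla_x^2F(w)\succeq-\theta I,\qquad z\cdot C(x)\ge-\theta,$$
*then $V(w)\le K\theta$.*

*Proof.* If $m\le-\theta$, the first derivative in (6) gives $|a_j|\le K\theta$, and the second derivative then gives $m\ge-K\theta$. So $m\ge-K\theta$ in every case.

By (6), $F(\cdot,y)$ is a convex quadratic plus $z_jc/\sqrt2+bc^2/2$. The latter is convex in $c$, with derivative $m$. Therefore, for every $x'$,
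$$F(x',y)\ge F(x,y)+\nabla_xF(x,y)\cdot(x'-x)+m\,(x'-x)^\top B(x'-x). \tag{7}$$

Put $\kappa=1/(2b+2|z|)$. Let $x'$ have coordinates $a_i'=-\kappa z_i$ for $i<j$, $a_i'=0$ for $i>j$, and
$$a_j'=\Big(1-\sqrt2\kappa z_j-\kappa^2\sum_{i<j}z_i^2\Big)^{1/2}.$$
The radicand is positive because $\kappa|z|\le1/2$. Then $|x'|\le K$, $q(x')=0$ and $C(x')=-\kappa z$, so
$$F(x',y)=\lambda_j+\kappa^2z^\top Sz-\kappa|z|^2\le\lambda_j-\tfrac\kappa2|z|^2. \tag{8}$$
Combining (6)–(8) gives $q+C^\top SC+\frac\kappa2|z|^2\le K\theta$ at $w$. Since $\kappa\ge1/K$, the claim follows. ∎

**Lemma 4.** *There are $V_0\in[1/K,1/400]$ and $K_1$ such that, wherever $V\le2V_0$,*
$$\operatorname{dist}(w,\mathcal W^*)+|\nabla V|+|\Gamma|/\alpha\le K\sqrt V,\qquad \nabla V\cdot\Gamma\le-\eta V/K_1 .$$

*Proof.* Let $\mathcal I=\{i:j\le i\le n,\ \lambda_i=\lambda_j\}$. The nonzero coefficients of $q$ are at least $1/R$, and $|C|+|z|\le K\sqrt V$. Hence, for $V\le1$,
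$$|a_i|\le K\sqrt V\quad(i\notin\mathcal I),\qquad\Big|\sum_{i\in\mathcal I}a_i^2-1\Big|\le K\sqrt V .$$
Choose $V_0$ so that $\sum_{\mathcal I}a_i^2\ge1/2$ when $V\le2V_0$. The distance bound follows. The bounds on $\nabla V$ and $\Gamma$ follow because both vanish on $\mathcal W^*$.

We have $m=\sqrt2\,br_j$ and
$$\partial_{a_i}F=\begin{cases}2ma_i,&i\in\mathcal I,\\ 2S_{ii}r_i+2ma_i,&i<j,\\ \partial_{a_i}q+2ma_i\mathbf 1_{i\le n},&\text{otherwise.}\end{cases}$$
The first case gives $|m|\le K|\nabla_xF|$. The other two then give $q+|r|^2\le K|\nabla_xF|^2$. Using $\alpha=L\eta$ and Young's inequality,
$$
\begin{aligned}
\nabla V\cdot\Gamma&=-\alpha|\nabla_xF|^2+\eta\,(r+z)\cdot\big(r-\tfrac12S^{-1}z\big)\\
&\le-\frac{\eta L}K\big(q+|r|^2\big)+\eta K|r|^2-\frac\eta{4b}|z|^2\le-\frac{\eta V}{K_1}.
\end{aligned}
$$
This proves the lemma. ∎

## D Recovery Analysis

### D.1 Escape from negative curvature

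The next lemma holds on either side of the barrier threshold.

**Lemma 5.** *Let $1/K\le\theta\le1$. There are $\varrho\in[1/K,1]$ and $\tau\in[1,K]$ such that, with $W=\lceil\tau/\alpha\rceil$, the following holds with probability at least $1-\delta/k$. No $s\in[t_0,T-W]$ satisfies both*
$$\lambda_{\min}\big(\nabla_x^2F(w_s)\big)<-\theta\qquad\text{and}\qquad\max_{s\le t\le s+W}|w_t-w_s|\le\varrho. \tag{9}$$

*Proof.* Fix $s$ and condition on every perturbation except $\xi_s$. This determines $w_s$ and $H=\nabla_x^2F(w_s)$. We may assume that $H$ has an eigenvector $v$ with eigenvalue below $-\theta$.

Put $\chi=\theta/N$. At most $N-1$ eigenvalues of $H$ lie in $[-\theta,0]$. So there is $\ell\ge0$ with $\ell+\chi\le\theta$ such that none lies in $(-\ell-\chi,-\ell)$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections below and above this interval.

Suppose that two values $\xi,\xi'$ of $\xi_s$, with $\xi-\xi'$ parallel to $v$, both lead to (9). Denote their trajectories by $w_t,w_t'$ and put $p_t=x_t-x_t'$. Then $p_{s+1}=\sigma(\xi-\xi')$ and $y_{s+1}=y_{s+1}'$. Maxima below are over $s<l\le t$. Since $\Pi_Y$ is nonexpansive,
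$$|y_t-y_t'|\le K\eta W\max_l|p_l|\le\frac{K\tau}L\max_l|p_l|. \tag{10}$$
By (5),
$$p_{t+1}=p_t-\alpha(H_t+E_t)p_t+O\big(K\alpha|y_t-y_t'|\big),$$
where $H_t$ and $E_t$ are the averages of $\nabla_x^2F(\cdot,y_t)$ and $D_xe_t(\cdot,y_t)$ over the segment from $x_t'$ to $x_t$. We have $\|H_t-H\|\le K_2\varrho$, with $K_2$ independent of $\varrho$ and $\tau$.

The entries of $E_t$ are $\rho$-balanced polynomials in $(x_t,x_t',y_t)$. By Lemma 1, $Z_t=\alpha\sum_{s<l<t}E_l$ has norm at most $KL^4\rho\le1/L$. Set $\tilde p_t=(I+Z_t)p_t$. In the identity
$$\tilde p_{t+1}-\tilde p_t=\alpha E_tp_t+(I+Z_{t+1})(p_{t+1}-p_t),$$
the leading terms in $E_t$ cancel. Together with (10), this gives
$$\big|\tilde p_{t+1}-(I-\alpha H)\tilde p_t\big|\le2\alpha\Big(K_2\varrho+\frac{K\tau}L\Big)\max_l|\tilde p_l|\le\frac{\alpha\chi}4\max_l|\tilde p_l|,$$
once we choose $\varrho=\chi/(16K_2)$ and $\tau=1+12R/\chi$.

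Let $D_t^\pm=|\Pi_\pm\tilde p_t|$. We show by induction that $D_t^+\le D_t^-$ and that $D_t^-$ is nondecreasing. Initially $D_{s+1}^+=0$. If the claim holds up to $t$, then $\max_l|\tilde p_l|\le2D_t^-$. Since $\alpha\|H\|\le1$,
$$D_{t+1}^-\ \ge\ \big(1+\alpha(\ell+\chi/2)\big)D_t^-\ \ge\ D_{t+1}^+,$$
which continues the induction. It follows that
$$4\ge D_{s+W}^-\ge(1+\alpha\chi/2)^{W-1}\sigma|\xi-\xi'|\ge e^{3R}\sigma|\xi-\xi'|.$$

Thus the values of $\xi_s$ leading to (9) meet each line parallel to $v$ in a set of diameter at most $4e^{-3R}/\sigma$. The ratio of the volumes of the unit balls in dimensions $N-1$ and $N$ is at most $N$. By Fubini's theorem, (9) has probability at most $4Ne^{-3R}/\sigma$. This is at most $\delta/(kT)$, because $4Nk\le e^{2R}$ and $T/(\sigma\delta)\le e^R$. A union bound over $s$ finishes the proof. ∎

### D.2 Contraction near the target set

Put $T_0=T/(6k)$. In this subsection and the next, $b>\lambda_k-\lambda_1$. The following lemma is deterministic and will be applied to two different sequences.

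**Lemma 6.** *Let $1/T\le\nu\le L^{-2}$ and $0\le t_1\le t_1+T_0\le t_2\le T$. Suppose that sequences $w_t$ and $\zeta_t$ on $[t_1,t_2]$ satisfy:*

- *$V(w_{t_1})\le V_0$;*
- *$|\sum_{t_1\le l<t}\zeta_l|\le\nu$ for every $t$;*
- *$w_{t+1}=w_t+\Gamma(w_t)+\zeta_t$ whenever $t<t_2$ and $|y_t-y^*|\le1/4$.*

*Then there is $w^*\in\mathcal W^*$ such that, for $t_1+T_0\le t\le t_2$,*
$$\operatorname{dist}(w_t,\mathcal W^*)\le KL\nu,\qquad|w_t-w^*|\le KL^3\nu .$$

*Proof.* Let $\tilde w_t=w_t-\sum_{t_1\le l<t}\zeta_l$ and $\tilde V_t=V(\tilde w_t)$. Suppose $\tilde V_t\le2V_0$. Then $|y_t-y^*|\le1/10+\nu\le1/4$, so $\tilde w_{t+1}=\tilde w_t+\Gamma(w_t)$. Also $|\Gamma(w_t)-\Gamma(\tilde w_t)|\le K\alpha\nu$. Taylor's formula and Lemma 4 give
$$
\begin{aligned}
\tilde V_{t+1}&\le\Big(1-\frac\eta{K_1}\Big)\tilde V_t+K\alpha\nu\sqrt{\tilde V_t}+K\alpha^2\big(\tilde V_t+\nu^2\big)\\
&\le\Big(1-\frac\eta{2K_1}\Big)\tilde V_t+K\eta L^2\nu^2 .
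\end{aligned}
$$
The second line uses Young's inequality and $\alpha^2/\eta=L^3/T\le L^{-5}$. By induction,
$$\tilde V_t\le V_0\,e^{-\eta(t-t_1)/(2K_1)}+KL^2\nu^2\le2V_0 .$$
For $t\ge t_1+T_0$, the exponential is at most $e^{-L/K}\le e^{-2R}\le T^{-2}\le\nu^2$. Lemma 4 now gives the distance bound.

At these times $|\Gamma(w_t)|\le K\alpha L\nu$. The rest of the path of $\tilde w_t$ therefore has length at most $KL^3\nu$. Take for $w^*$ a point of $\mathcal W^*$ nearest to $\tilde w_{t_1+T_0}$. ∎

### D.3 Global convergence of one row

**Lemma 7.** *Under (H), with probability at least $1-\delta/k$, there is $w^*\in\mathcal W^*$ such that $|w_t-w^*|\le\frac12L^8\rho$ for $t_0+2T_0\le t\le T$.*

*Proof.* Choose $\theta\ge1/K$ so that the hypotheses of Lemma 3 imply $V\le V_0$. Work on the event of Lemma 5 for $\theta/2$. We first find a time $t_1\le t_0+T_0$ at which those hypotheses hold.

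Since $W\le KT/L^2\le T_0/2$, consecutive windows of $W$ steps starting at $t_0$ cover an interval $\mathcal J\subset[t_0,t_0+T_0)$ with at least $T_0/2$ steps. By (5), Taylor's formula and $y^*\in Y$,
$$F(w_{t+1})-F(w_t)\le-\alpha|\nabla_xF(w_t)|^2-\alpha\nabla_xF(w_t)\cdot e_t(w_t)+K(\eta+\sigma+\alpha^2),$$
$$|z_{t+1}|^2-|z_t|^2\le2\eta\,z_t\cdot\big(C(x_t)+e_t'(x_t)\big)+K\eta^2 .$$
Summing over $\mathcal J$ and applying Lemmas 1 and 2 gives
$$\alpha\sum_{t\in\mathcal J}|\nabla_xF(w_t)|^2\le KL,\qquad\eta\sum_{t\in\mathcal J}z_t\cdot C(x_t)\ge-K. \tag{11}$$

Call a window *quiet* if it contributes at most $L^{-1/2}$ to the first expression in (11). At most $KL^{3/2}$ windows are not quiet. Give each step the weight $\eta$. Since $\eta W\le K/L$, the windows that are not quiet have total weight at most $KL^{1/2}$, while $\mathcal J$ has weight at least $L/(12k)$. As $|z_t\cdot C(x_t)|\le K$, the second inequality in (11) shows that some time $t_1$ in a quiet window satisfies
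$$z_{t_1}\cdot C(x_{t_1})\ge-KL^{-1/2}\ge-\theta .$$

Let this window start at $s$. By (5), the Cauchy–Schwarz inequality and Lemma 1, for $s\le t\le s+W$,
$$|w_t-w_s|\le(\alpha W)^{1/2}L^{-1/4}+KL^4\rho+K\eta W\le KL^{-1/4}\le\varrho .$$
Lemma 5 then gives $\nabla_x^2F(w_s)\succeq-\frac\theta2I$, and hence $\nabla_x^2F(w_{t_1})\succeq-\theta I$. Because $\alpha W\ge1$, some gradient in the window has norm at most $L^{-1/4}$. Hence $|\nabla_xF(w_{t_1})|\le KL^{-1/4}\le\theta^2$. Lemma 3 yields $V(w_{t_1})\le V_0$.

Now apply Lemma 6 on $[t_1,T]$ with $\zeta_t=(\sigma\xi_t-\alpha e_t(w_t),\ \eta e_t'(x_t))$. Lemma 1 allows $\nu=KL^4\rho\le L^{-2}$. The point $y^*$ is at distance at least $1/\sqrt2$ from the boundary of $Y$, so clipping is inactive whenever $|y_t-y^*|\le1/4$. We obtain $|w_t-w^*|\le KL^7\rho\le\frac12L^8\rho$. ∎

### D.4 Proof of Theorem 1(a) and (c)

For (a), apply Lemma 7 to $j=1,\dots,k$ in turn, with $t_0=3(j-1)T_0$ and $\rho=L^{8(j-1)}\varepsilon\le L^{-8}$. Hypothesis (H) is vacuous for $j=1$, and each application supplies it for the next row. The factor $\frac12$ absorbs the rescaling of $\beta_{jj}$. The total failure probability is at most $\delta$.

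For (c), note that $k\ge2$, and condition on the rows before $k$. Take $j=k$, $t_0=T/2$ and $\rho=L^{-8}$. If (H) fails for every choice of $(u_1,\dots,u_{k-1})$, the conclusion already holds. Otherwise fix one such choice.

Suppose some ordered eigensystem $u'$ has $\operatorname{err}_t(u')\le\rho$ throughout $[T/2,T]$. Then $|u_i-u_i'|\le2\rho$ for $i<k$, so on this interval
$$|C(x_t)|+|z_t|+|w_t-w_{t_0}|\le K\rho .$$
By (6), at $w_{t_0}$,
$$\partial_{a_1}^2F=2(b+\lambda_1-\lambda_k)+2m+4ba_1^2\le-2/R+K\rho\le-1/R .$$
Thus (9) holds at $s=t_0$ for a fixed $\theta\ge1/K$. By Lemma 5 this has probability at most $\delta$. ∎

### D.5 Proof of Theorem 1(b)

To keep errors from multiplying across rows, we track the residuals (1). The next lemma converts residuals into errors for all rows at once.

**Lemma 8.** *Let $\nu\le1/L$. Suppose rows $1,\dots,j$ are bounded by $K$ and satisfy $|G_i|\le\nu$, $|c_{il}|\le\nu$ and $|\beta_{ii}+2\lambda_i|\le1/R$ for $l\le i\le j$. Then their error relative to some ordered eigensystem of length $j$ is at most $K\nu$.*

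*Proof.* For $l<i$, (1) gives $x_l^\top G_i-x_i^\top G_l=\beta_{il}+O(K\nu)$. Hence $|\beta_{il}|\le K\nu$, and therefore $|(A-\mu_iB)x_i|\le K\nu$ with $\mu_i=-\beta_{ii}/2$.

Every eigenvalue different from $\lambda_i$ is at distance at least $1/(2R)$ from $\mu_i$. Expanding in a basis that diagonalizes $A$ and $B$ shows that $x_i$ is within $K\nu$ of its component $\bar x_i$ in the $\lambda_i$-eigenspace. The identity
$$\bar x_i^\top(A-\mu_iB)x_i=(\lambda_i-\mu_i)\,\bar x_i^\top B\bar x_i$$
then gives $|\mu_i-\lambda_i|\le K\nu$.

Let $\bar X=[\bar x_1,\dots,\bar x_j]$. The matrix $\bar X^\top B\bar X$ is within $K\nu$ of $I$ and is block diagonal according to the eigenvalues. So the columns of $\bar X(\bar X^\top B\bar X)^{-1/2}$ form the required eigensystem. ∎

We prove by induction on $j$ that, when row $j$ is frozen at time $3jT_0$,
$$|G_j|+\max_{i\le j}|c_{ji}|\le K_3L^5\varepsilon,\qquad|\beta_{jj}+2\lambda_j|\le1/R. \tag{12}$$
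These quantities do not change afterwards. Given (12) for the earlier rows, Lemma 8 supplies (H) with $t_0=3(j-1)T_0$ and $\rho=L^6\varepsilon$. The argument below uses only (H) and the fact that the earlier rows are frozen, so $K_3$ does not grow with $j$.

Apply Lemma 7 to the run in which row $j$ is never frozen. This run agrees with the actual one up to time $3jT_0$. With conditional probability at least $1-\delta/k$, there is $w^*=(u_j,y^*)\in\mathcal W^*$ with
$$|w_t-w^*|\le L^8\rho\le L^{-6}\qquad(t_0+2T_0\le t\le t_0+3T_0). \tag{13}$$
This proves the second bound in (12) and shows that clipping is inactive on this interval.

Define $\hat C$ and $\hat F$ like $C$ and $F$, with the frozen vectors $x_i$ in place of the $u_i$. Then (5) holds for $\hat F$ and $\hat C$ with errors that are $\varepsilon$-balanced. We compare $\hat F$ with a translate of $F$. For $i<j$, let $\omega_i=x_i^\top Bu_j=O(K\rho)$, and set
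$$\Lambda=\Big(-\sum_{i<j}\omega_iu_i,\ \big(2(\lambda_1-\lambda_j)\omega_1,\dots,2(\lambda_{j-1}-\lambda_j)\omega_{j-1},\,0\big)\Big).$$
At the point $w^*+\Lambda$ we have $\hat C=O(K\rho^2)$ and
$$\nabla_x\hat F=\sum_{i<j}2(\lambda_i-\lambda_j)\,\omega_i\,B(x_i-u_i)+O(K\rho^2)=O(K\rho^2).$$

The full gradients are $\nabla F=(\nabla_xF,C)$ and $\nabla\hat F=(\nabla_x\hat F,\hat C)$, and $\nabla F(w^*)=0$. So the polynomial map $w\mapsto\nabla\hat F(w)-\nabla F(w-\Lambda)$ has size $O(K\rho^2)$ at $w^*+\Lambda$. Its coefficients are $O(K\rho)$. On the interval in (13), it follows that
$$\big|\nabla\hat F(w_t)-\nabla F(w_t-\Lambda)\big|\le KL^8\rho^2=KL^{20}\varepsilon^2\le K\varepsilon. \tag{14}$$

Hence the sequence $w_t-\Lambda$ satisfies the hypotheses of Lemma 6 on that interval, with $\nu=KL^4\varepsilon$. Indeed, its initial value of $V$ is at most $KL^{-12}\le V_0$. Lemma 1 bounds the sampling part of the accumulated error, and (14) adds at most $K\alpha T\varepsilon=KL^2\varepsilon$.

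At $t=3jT_0$ we conclude that $\operatorname{dist}(w_t-\Lambda,\mathcal W^*)\le KL^5\varepsilon$. By (14), $|\nabla\hat F(w_t)|\le KL^5\varepsilon$. This is the first bound in (12).

With probability at least $1-\delta$, (12) holds for all $k$ rows. A last application of Lemma 8 bounds the error by $KL^5\varepsilon\le L^6\varepsilon$. ∎

## E Proof of Proposition 3

The Jacobian of the flow is block triangular by rows. Consider an equilibrium whose first $j-1$ rows form an ordered eigensystem with the stated multipliers. In the coordinates of Appendix B.2, its $j$-th diagonal block is
$$\begin{pmatrix}-H&-J^\top\\ \eta J&0\end{pmatrix},\qquad H=\nabla_x^2F,\quad J=DC(x).$$
At an equilibrium, $C=0$ and $\nabla_xF=0$.

Suppose first that row $j$ lies in $\mathcal W^*$. Then $J$ has full row rank. The matrix $H=\nabla^2q+2J^\top SJ$ is positive definite, because $\lambda_j$ is simple. If $(p,p')$ is an eigenvector of the block with eigenvalue $\mu$, then
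$$\operatorname{Re}\mu\,\big(|p|^2+|p'|^2/\eta\big)=-p^*Hp .$$
We have $p\ne0$ because $J^\top$ is injective, so $\operatorname{Re}\mu<0$. Applying this to every row proves stability.

At any other equilibrium, let $j$ be the first row outside its target set. If $m\ge0$, then (6)–(8) give $q+\frac\kappa2|z|^2\le0$, which would put the row in $\mathcal W^*$. Hence $m<0$. By (6), $a_j=0$, so $Jv_j=0$ and $v_j^\top Hv_j=2m<0$.

The symmetric matrix $\mu I+H+\eta J^\top J/\mu$ therefore has a negative eigenvalue for small $\mu>0$. It is positive definite for large $\mu$, so it has a null vector $p\neq0$ for some $\mu>0$. Then $(p,\eta Jp/\mu)$ is an eigenvector of the block with eigenvalue $\mu>0$, and the equilibrium is linearly unstable. ∎
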